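# Extremal Chains and Worst-Case Sanov Bounds for Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2004, Pandit and Meyn computed the smallest Sanov rate-function compatible with $n$ moment constraints on the marginal of an i.i.d. process. Their theorem is strengthened here in two ways.

First, independence is removed. Over all stationary Markov and hidden Markov models with marginal in the moment class and right spectral gap at least $1-\rho$, reversible or not, the worst-case rate-function is exactly

$$L_\rho(\mu)=\max_{\lambda\in R(f,c)}\Big\langle\mu,\ \log\frac{\lambda^Tf}{1-\rho+\rho\,\lambda^Tf}\Big\rangle .$$

It is attained by an explicit extremal chain. The case $\rho=0$ contains the original theorem.

Second, the bound is made non-asymptotic. For every sample size $N$ the empirical distribution satisfies

$$\mathsf E\exp\big(hNL_\rho(\widehat\mu_N)\big)\le\Big(\frac{C}{1-h}\Big)^{n/2},\qquad 0<h<1,$$

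with an absolute constant $C$. Apart from the value of $C$, this is optimal for every moment class considered and every $\rho$.

## 1 Introduction & Background

Let $\{X_j:j\ge0\}$ be a stationary process with values in a compact metric space $\mathsf X$. Write $\mathcal M_1$ for the probability distributions on $\mathsf X$, with the weak\* topology, and $\langle\mu,g\rangle$ for the integral of $g$. Given continuous functions $f_1,\dots,f_n$ and constants $c_1,\dots,c_n$, with $n\ge1$, suppose we know only that the marginal lies in

$$\mathcal P:=\{\pi\in\mathcal M_1:\langle\pi,f_i\rangle=c_i,\ i=1,\dots,n\}.$$

We seek bounds on the empirical distribution $\widehat\mu_N:=N^{-1}\sum_{j=0}^{N-1}\delta_{X_j}$ that are valid for every process consistent with this information.

Put $f=(1,f_1,\dots,f_n)^T$, $c=(1,c_1,\dots,c_n)^T$, and

$$R(f,c):=\{\lambda\in\mathbb R^{n+1}:\lambda^Tf\ge0\text{ on }\mathsf X,\ \lambda^Tc=1\}.$$

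We keep the standing assumption of Pandit and Meyn [1]:

**(A1)** The point $(c_1,\dots,c_n)$ is interior to $\{(\langle\nu,f_1\rangle,\dots,\langle\nu,f_n\rangle):\nu\in\mathcal M_1\}$.

For independent samples the problem is governed by $L(\mu):=\inf_{\pi\in\mathcal P}D(\mu\|\pi)$, where $D$ is relative entropy. This functional is now called $\mathrm{KL}_{\inf}$ in the bandit literature [2, 3], and it is closely related to empirical likelihood [4]. Its duality theory has been carried to arbitrary null hypotheses in [5], and to further divergences and integral constraints in [6].

For Markov chains with a spectral gap, León and Perron [7] found the worst case for a bounded scalar average with known mean. Their result for finite reversible chains was extended to general chains in [8, 9]. The present paper treats the whole empirical distribution, under any finite family of constraints.

We first record what is known under independence.

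### 1.1 Worst-case bounds for independent samples

The starting point is Theorem 1.4 of [1].

**Theorem 1.1.** (Pandit–Meyn) *Under (A1),*

$$L(\mu)=\max_{\lambda\in R(f,c)}\langle\mu,\log\lambda^Tf\rangle,$$

*and there are optimizers with $d\mu/d\pi^*=\lambda^{*T}f$. The functional $L$ is convex, continuous and bounded. For $\beta>0$ the open convex set $\{L<\beta\}$ has compact closure $\{L\le\beta\}$.* □

This determines an exponent but gives no control of the prefactor. Later work supplied the following estimates, which we quote only for comparison.

**Theorem 1.2.** (Known Finite-Sample Bounds) *Let the process be i.i.d. with marginal in $\mathcal P$.*

*(i) The mixture argument of Agrawal, Koolen and Juneja [3] gives $\mathsf P\{NL(\widehat\mu_N)\ge t\}\le e(N+1)^ne^{-t}$.*

*(ii) For a single mean constraint on $[0,1]$, the inequality of Ming, Ramdas, Shen, Wang and Waudby-Smith [10], applied on each side, gives $\mathsf P\{NL(\widehat\mu_N)\ge t\}\le2e^{-t}$.*

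*(iii) If $\mathsf X$ has $n+1$ points, so that $\mathcal P$ is a singleton, R. Agrawal [11] gives $\mathsf E\exp(hNL(\widehat\mu_N))\le(1-h)^{-n}$ for $0<h<1$.* □

When $R(f,c)$ is a simplex, universal portfolios [12] reduce the prefactor in (i) to order $N^{n/2}$. These mixture bounds also hold uniformly in time, but their prefactors grow with $N$.

### 1.2 Main results

Two questions arise. What replaces $L$ for Markov processes, the first direction for further work listed in [1]? And is there, for general constraints, a bound of the correct order that does not depend on $N$?

Fix $\rho\in[0,1)$ and put $\gamma:=1-\rho$. Consider a stationary Markov chain $\{Y_j\}$, on any measurable space, satisfying:

**(A2)** $\operatorname{Cov}(v(Y_0),v(Y_1))\le\rho\operatorname{Var}v(Y_0)$ for every real square-integrable $v$.

This is the Poincaré inequality, or a right spectral gap of at least $\gamma$ in the terminology of [9]. It requires neither reversibility nor aperiodicity.

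Let $\mathcal C_\rho$ be the class of all processes $X_j=\xi(Y_j)$, where $\{Y_j\}$ satisfies (A2), $\xi$ is a measurable map into $\mathsf X$, and the law of $X_0$ lies in $\mathcal P$. Every i.i.d. process with marginal in $\mathcal P$ belongs to $\mathcal C_0$.

For a chain on $\mathsf X$ itself, with kernel $P$ and marginal $\pi$, the Donsker–Varadhan functional [13] is

$$I_{\pi,P}(\mu):=\inf\{D(\mu\odot Q\,\|\,\mu\odot P):Q\text{ a kernel with }\mu Q=\mu\},\qquad\mu\ll\pi .$$

Here $\mu\odot Q$ is the measure $\mu(dx)Q(x,dy)$. As in [14], we set $I_{\pi,P}(\mu)=\infty$ if $\mu\not\ll\pi$. For an i.i.d. process this functional is $D(\mu\|\pi)$. Define

$$L_\rho(\mu):=\inf I_{\pi,P}(\mu),\tag{1}$$

the infimum being over the chains on $\mathsf X$ that satisfy (A2) and have $\pi\in\mathcal P$. Finally, set

$$\phi(y):=\log\frac{y}{\gamma+\rho y},\quad y>0,\qquad\phi(0):=-\infty .$$

**Theorem 1.3.** (Worst-Case Sanov Bound for Markov Models) *Assume (A1).*

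*(i) For every $\mu\in\mathcal M_1$,*

$$L_\rho(\mu)=\max_{\lambda\in R(f,c)}\langle\mu,\phi(\lambda^Tf)\rangle.\tag{2}$$

*(ii) For each maximizer $g^*=\lambda^{*T}f$ there is $\pi^*\in\mathcal P$ with*

$$\frac{d\mu}{d\pi^*}=\frac{g^*(\gamma+\rho g^*)}{\kappa},\qquad\kappa=\gamma+\rho\langle\pi^*,(g^*)^2\rangle\ge1.\tag{3}$$

*The infimum (1) is attained by the chain with marginal $\pi^*$ and kernel*

$$P^*(x,\cdot)=\rho\,\delta_x+\gamma\,\pi^*.\tag{4}$$

*(iii) $L_\rho$ is convex, continuous and bounded, and its zero set is $\mathcal P$. For $\beta>0$ the divergence set $\mathcal Q_\beta:=\{L_\rho<\beta\}$ is open and convex, and its closure is the compact convex set $\{L_\rho\le\beta\}$.*

*(iv) For every Borel set $A\subset\mathcal M_1$,*

$$-\inf_{\operatorname{int}A}L_\rho\le\sup_{\mathcal C_\rho}\liminf_{N\to\infty}\frac1N\log\mathsf P\{\widehat\mu_N\in A\}\le\limsup_{N\to\infty}\frac1N\log\sup_{\mathcal C_\rho}\mathsf P\{\widehat\mu_N\in A\}\le-\inf_{\overline A}L_\rho .$$

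At $\rho=0$ we have $\phi=\log$ and $\kappa=1$, and the chain (4) is i.i.d., so Theorem 1.1 is recovered. Since $\phi\le\log(1/\rho)$, the rate-function tends to zero as $\rho\to1$. Some restriction on the dependence is therefore unavoidable.

The second result concerns the statistic $S_N:=NL_\rho(\widehat\mu_N)$.

**Theorem 1.4.** (Finite-Sample Sanov Bound) *There is an absolute constant $C$ such that the following hold under (A1).*

*(i) For every process in $\mathcal C_\rho$, every $N\ge1$ and every $t\ge n$,*

$$\mathsf E\exp\big(\min\{S_N,t\}\big)\le(Ct/n)^{n/2}.\tag{5}$$

*In particular,*

$$\mathsf P\{S_N\ge t\}\le(Ct/n)^{n/2}e^{-t}.\tag{6}$$

*(ii) For every process in $\mathcal C_\rho$, every $N\ge1$ and $0<h<1$,*

$$\mathsf E\exp(hS_N)\le\big(C/(1-h)\big)^{n/2}.\tag{7}$$

*(iii) For every $f$, $c$ and $\rho$ there is a chain in $\mathcal C_\rho$ such that, for all such $t$ and $h$,*

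$$\liminf_{N\to\infty}\mathsf E\exp\big(\min\{S_N,t\}\big)\ge(t/n)^{n/2},\qquad\liminf_{N\to\infty}\mathsf E\exp(hS_N)\ge(1-h)^{-n/2}.$$

To our knowledge this is new even for independent samples. The prefactor in (6) does not involve $N$, $\rho$, $f$ or $c$. The exponent in (7) is half of that in Theorem 1.2 (iii), and it holds for every moment class. Corollary 2.11 extends the upper bounds to unbounded functions on arbitrary spaces.

The proof gives $C=10^{12}$, so the gain is in order of magnitude and not in numerical value at small $N$. Optimality is claimed for (5) and (7) only. In the special case of Theorem 1.2 (ii), the tail bound stated there is sharper than (6).

Section 2.1 describes the geometry behind Theorem 1.4, Section 2.2 analyzes the extremal chains, and Section 2.3 completes the proofs. Open problems are listed in Section 3.

## 2 Approximation & Alignment

Let $\mathcal G:=\{\lambda^Tf:\lambda\in R(f,c)\}$, and denote the dual value by

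$$J(\mu):=\sup_{g\in\mathcal G}\langle\mu,\phi(g)\rangle .$$

The identity $J=L_\rho$ is proved in Section 2.3. Note that $\langle\pi,g\rangle=1$ for $\pi\in\mathcal P$ and $g\in\mathcal G$.

With $\tilde f:=(f_i-c_i)_{1\le i\le n}$, the set $\mathcal G$ consists of the non-negative functions $1+\theta^T\tilde f$. By (A1) there are $\epsilon_0>0$ and distributions $\nu_i^\pm$ with

$$\langle\nu_i^\pm,\tilde f\rangle=\pm\epsilon_0e_i,\qquad i=1,\dots,n,\tag{8}$$

where $e_i$ is the $i$th basis vector. Hence $g\in\mathcal G$ determines $\theta$, and $|\theta_i|\le1/\epsilon_0$. We may thus regard $\mathcal G$ as a convex body in $\mathbb R^n$, meaning a compact convex set with non-empty interior. The constant function $1$ is an interior point. Volume is written $|\cdot|$.

The function $\phi(y)=-\log(\rho+\gamma/y)$ is concave in $y$ and convex in $1/y$. The two tangent inequalities give, for $y,z>0$,

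$$\phi'(y)\,\frac{y(z-y)}{z}\le\phi(z)-\phi(y)\le\phi'(y)(z-y),\qquad\phi'(y)=\frac{\gamma}{y(\gamma+\rho y)}.\tag{9}$$

Since $\phi(1)=0$, a special case is

$$\phi(z)\ge\gamma(1-1/z).\tag{10}$$

For $\nu\in\mathcal M_1$ we use the Hellinger pseudo-metric $H_\nu(g,g'):=\|\sqrt g-\sqrt{g'}\|_{L^2(\nu)}$ on $\mathcal G$. Its square is convex in each argument. Throughout, $0/0:=0$.

### 2.1 Polyhedral approximation of divergence sets

The functional $J$ is a supremum of infinitely many linear functionals. Up to a given level $\beta$, a controlled finite number suffice, provided they may be chosen outside the dual family.

**Theorem 2.1.** (Polyhedral Approximation) *Let $\pi\in\mathcal P$, $\beta>0$ and $0<\epsilon\le1$, and put $C_0=153600^2$. There is a set $U$ of at most $(C_0/\epsilon)^{n/2}$ non-negative continuous functions, each with $\langle\pi,u\rangle=1$, such that*

$$\max_{u\in U}\langle\mu,\phi(u)\rangle\ge\min\{J(\mu),\beta\}-\epsilon\beta,\qquad\mu\in\mathcal M_1.\tag{11}$$

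Geometrically, the half-spaces $\{\mu:\langle\mu,\phi(u)\rangle\ge(1-\epsilon)\beta\}$, $u\in U$, cover the complement of $\mathcal Q_\beta$. For a process in $\mathcal C_\rho$ with marginal $\pi$, Lemma 2.6 shows that each has probability at most $e^{-N(1-\epsilon)\beta}$. Their number does not depend on $\beta$, which is why $N$ is absent from the bounds in Theorem 1.4.

The exponent $n/2$ comes from a covering estimate. For a convex body $K\subset\mathcal G$, let $D_\nu$ be its diameter under $H_\nu$, and define

$$d_K(g,g'):=\sup\{H_\nu(g,g')/D_\nu:\nu\in\mathcal M_1,\ D_\nu>0\}.$$

This is a metric on $K$, bounded by $1$. Write $B(g,r):=\{g'\in K:d_K(g,g')\le r\}$.

**Proposition 2.2.** (Uniform Hellinger Covering) *For $0<\delta\le1$, every ball $B(g,\delta)$ is a convex body, and $K$ is covered by at most $(64/\delta)^n$ such balls.*

The metric $d_K$ is a relative of Dubiner's metric. For that metric, Dai and Prymak [15] proved a doubling property and a covering bound of order $\delta^{-n}$, with a constant depending on $n$. Our proof also uses doubling, but it counts balls through inscribed ellipses. This handles all $\nu$ at once and gives a constant exponential in $n$.

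### 2.2 Extremal chains

The next result constructs $\pi^*$ and describes the dual objective near its maximum.

**Theorem 2.3.** (Alignment) *For each $\mu\in\mathcal M_1$ the supremum defining $J(\mu)$ is attained. For each maximizer $g^*$ there is $\pi^*\in\mathcal P$ satisfying (3) and the following:*

*(i) $\langle\mu,\phi(u)\rangle\le J(\mu)$ for every bounded measurable $u\ge0$ with $\langle\pi^*,u\rangle=1$.*

*(ii) $\gamma H_{\pi^*}(g^*,1)^2\le2J(\mu)$.*

*(iii) $\langle\mu,\phi(\tfrac12(g^*+g))\rangle\ge J(\mu)-\gamma H_{\pi^*}(g^*,g)^2$ for every $g\in\mathcal G$.*

We call the stationary chain with kernel (4) *extremal for $\mu$*. It satisfies (A2) with equality. Kernels of this form were identified as a worst case by León and Perron [7].

**Proposition 2.4.** (Cost of a Deviation) *For the extremal chain, $I_{\pi^*,P^*}(\mu)\le J(\mu)$. Moreover, for every open set $O\ni\mu$,*

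$$\liminf_{N\to\infty}N^{-1}\log\mathsf P\{\widehat\mu_N\in O\}\ge-J(\mu).$$

*Proof.* We use the standard twisted kernel. Since $P^*g^*=\gamma+\rho g^*$, the formula

$$Q(x,dy):=P^*(x,dy)\,\frac{g^*(y)}{\gamma+\rho g^*(x)}$$

defines a Markov kernel. By (3),

$$\mu(dx)Q(x,dy)=\kappa^{-1}g^*(x)g^*(y)\,\pi^*(dx)P^*(x,dy).$$

This measure is symmetric, so $\mu Q=\mu$. The function $\phi(g^*)$ is $\mu$-integrable, being bounded above with integral $J(\mu)\ge0$. Hence

$$D(\mu\odot Q\,\|\,\mu\odot P^*)=\langle\mu,\log g^*\rangle-\langle\mu,\log(\gamma+\rho g^*)\rangle=J(\mu).$$

As $\mu\ll\pi^*$, the first claim follows.

Let $\mathsf Q$ be the law of the stationary chain with kernel $Q$. For all $x$, the measure $Q(x,\cdot)$ dominates a fixed positive multiple of $g^*\pi^*$. So $\mu$ is the unique invariant law and $\mathsf Q$ is ergodic. For $\eta>0$, the event

$$F_N:=\{\widehat\mu_N\in O,\ \langle\widehat\mu_N,\phi(g^*)\rangle\le J(\mu)+\eta\}$$

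therefore has $\mathsf Q(F_N)\to1$. On the first $N$ coordinates,

$$\frac{d\mathsf Q}{d\mathsf P}=\kappa^{-1}\big(\gamma+\rho g^*(X_0)\big)\big(\gamma+\rho g^*(X_{N-1})\big)\exp\big(N\langle\widehat\mu_N,\phi(g^*)\rangle\big).$$

On $F_N$ this is at most a constant times $e^{N(J(\mu)+\eta)}$. Thus $\liminf N^{-1}\log\mathsf P(F_N)\ge-J(\mu)-\eta$, and $\eta$ is arbitrary. □

### 2.3 Proofs of the main results

We start with the elementary properties of $J$.

**Lemma 2.5.** *$J$ is non-negative, bounded, convex and continuous, and it vanishes on $\mathcal P$. Its value is unchanged if the supremum is restricted to strictly positive $g\in\mathcal G$.*

*Proof.* The first three properties hold because $1\in\mathcal G$, the family $\mathcal G$ is uniformly bounded, and $J$ is a supremum of linear functionals. Jensen's inequality gives $J=0$ on $\mathcal P$.

For $0<\eta<1$, let $J_\eta$ be the supremum over the functions $(1-\eta)g+\eta$, $g\in\mathcal G$. Concavity of $\phi$ gives $(1-\eta)J\le J_\eta\le J$, so $J_\eta\to J$ uniformly as $\eta\to0$. Each $J_\eta$ is continuous, because the functions $\phi((1-\eta)g+\eta)$ form a compact subset of $C(\mathsf X)$. □

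The next lemma is the León–Perron comparison [7, 8, 9] in a form suited to duality. It relies on Berger's power inequality [16]: *if a bounded operator $T$ on a complex Hilbert space satisfies $|(Tv,v)|\le\|v\|^2$ for all $v$, then so does every power of $T$.* The use of this inequality for non-reversible chains is due to Fan, Jiang and Sun [9]. Huang and Li [17] pointed out that its hypothesis must be checked over the complex field. Positivity of the kernel allows this.

**Lemma 2.6.** *Consider a process in $\mathcal C_\rho$ with marginal $\pi$. If $u\ge0$ is bounded and measurable and $\langle\pi,u\rangle=1$, then*

$$\mathsf E\exp\big(N\langle\widehat\mu_N,\phi(u)\rangle\big)\le1,\qquad N\ge1.$$

*Proof.* Let $P$ and $\varpi$ be the kernel and marginal of $\{Y_j\}$, and write $u$ for $u\circ\xi$. Put $a=u/(\gamma+\rho u)$, and define $Tv=\sqrt a\,P(\sqrt a\,v)$ on complex $L^2(\varpi)$. With $w=\sqrt a\,|v|$, positivity and (A2) give

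$$|(Tv,v)|\le(Pw,w)\le\rho\langle\varpi,w^2\rangle+\gamma\langle\varpi,w\rangle^2 .$$

By Cauchy–Schwarz, $\langle\varpi,w\rangle^2\le\langle\varpi,u\rangle\langle\varpi,|v|^2/(\gamma+\rho u)\rangle$. Therefore

$$|(Tv,v)|\le\Big\langle\varpi,\frac{\rho u+\gamma}{\gamma+\rho u}\,|v|^2\Big\rangle=\|v\|^2 .$$

The power inequality and then Jensen's inequality yield

$$\mathsf E\prod_{j=0}^{N-1}a(Y_j)=(T^{N-1}\sqrt a,\sqrt a)\le\langle\varpi,a\rangle\le1.\qquad\square$$

The covering estimate requires three published results from convex geometry. For an interior point $x$ of a convex body $K\subset\mathbb R^n$, let

$$E(x):=\{v\in\mathbb R^n:\text{for some }a\in\mathbb R^n,\ \ x+v\sin\theta-a(1-\cos\theta)\in K\text{ for all }\theta\}.$$

This is the set of velocities at $x$ of inscribed ellipses. In the next statement only, $\pi$ is the number $3.14\ldots$, and $E^\circ$ is the polar of $E$.

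**Theorem 2.7.** (Volume Inequalities)

*(i) (Burns, Levenberg, Ma'u and Révész [18].) $E(x)$ is a symmetric convex body depending continuously on $x$, and $\int_{\operatorname{int}K}|E(x)^\circ|\,dx=(2\pi)^n/n!$.*

*(ii) (Kuperberg [19].) Every symmetric convex body $E\subset\mathbb R^n$ satisfies $|E|\,|E^\circ|\ge\pi^n/n!$.*

*(iii) (Rogers and Shephard [20].) Every convex body $B\subset\mathbb R^n$ satisfies $|B-B|\le4^n|B|$.* □

Part (i) combines Theorem 1.1, Proposition 3.3 and Theorem 4.1 of [18]. There $E(x)$ is the unit ball of the norm $1/b^*(x,\cdot)$, and $n!\,|E(x)^\circ|$ is the density of the Monge–Ampère measure of $K$, whose total mass is the numerator in (i). Parts (i) and (ii) give

$$\int_{\operatorname{int}K}\frac{dx}{|E(x)|}\le2^n.\tag{12}$$

The following lemma uses classical averaging and packing arguments. It plays a role like that of the ratio covers of [21].

**Lemma 2.8.** *Every convex body $B\subset\mathbb R^n$ contains a set $Z$ of at most $6^n$ points that meets $\frac12(x+B)$ for every $x\in B$.*

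*Proof.* By Fubini's theorem, $\int_B|B\cap(2y-B)|\,dy=2^{-n}|B|^2$. After a translation we may therefore assume that $B_0:=B\cap(-B)$ has volume at least $2^{-n}|B|$.

Take a maximal family of points $x_i\in B$ for which the sets $x_i+\frac12B_0$ are disjoint. These sets lie in $\frac32B$, so there are at most $3^n|B|/|B_0|\le6^n$ of them. By maximality, each $x\in B$ has $x_i-x\in B_0\subset B$ for some $i$. Thus $Z=\{x_i/2\}$ has the required property. □

The last lemma compares Hellinger distances under the true marginal $\pi$ and under $\pi^*$. Bounded tests of this kind are familiar from Hellinger-based estimation [22]. For $\pi\in\mathcal P$ and $g\in\mathcal G$, put

$$s:=\frac{g-1}{g+1},\qquad w_\pm:=\frac1{1\pm s/8},\qquad u^g_\pm:=\frac{w_\pm}{\langle\pi,w_\pm\rangle}.$$

**Lemma 2.9.** *Let $b>0$, and suppose that $J(\mu)\le\gamma b$ and that $\langle\mu,\phi(u^g_\pm)\rangle\le\gamma b$ for both signs. With $\pi^*$ as in Theorem 2.3,*

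$$H_{\pi^*}(g,1)\le3H_\pi(g,1)+12\sqrt b,\qquad H_\pi(g,1)\le3H_{\pi^*}(g,1)+12\sqrt b.$$

*Proof.* For $\nu\in\{\pi,\pi^*\}$ we have $\langle\mu,\phi(w_\pm/\langle\nu,w_\pm\rangle)\rangle\le\gamma b$. This is the hypothesis when $\nu=\pi$, and it follows from Theorem 2.3 (i) when $\nu=\pi^*$. By (10), $\langle\nu,w_\pm\rangle\langle\mu,1/w_\pm\rangle\ge1-b$. Hence

$$\langle\nu,w_\pm\rangle+\langle\mu,1/w_\pm\rangle\ge2-2b.$$

For $b\le1$ this follows from the arithmetic–geometric mean inequality, and for $b>1$ it is trivial. Add the inequalities for $\pi$ and $\pi^*$ with opposite signs. Since $1/w_++1/w_-=2$, the measure $\mu$ drops out:

$$\langle\pi,w_\pm\rangle+\langle\pi^*,w_\mp\rangle\ge2-4b.\tag{13}$$

Let $\Delta_\nu:=\langle\nu,(g-1)^2/(g+1)\rangle$, so that $\langle\nu,s^2\rangle\le\Delta_\nu$. Because $\langle\nu,g\rangle=1$,

$$\langle\nu,s\rangle=\langle\nu,s-\tfrac12(g-1)\rangle=-\tfrac12\Delta_\nu .$$

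As $|s|\le1$, we have $w_\pm\le1\mp s/8+s^2/32$, and so $\langle\nu,w_\pm\rangle\le1\pm\Delta_\nu/16+\Delta_\nu/32$. Substitution in (13) gives

$$\Delta_{\pi^*}\le3\Delta_\pi+128b,\qquad\Delta_\pi\le3\Delta_{\pi^*}+128b .$$

The claim follows from $H_\nu(g,1)^2\le\Delta_\nu\le2H_\nu(g,1)^2$. □

#### Proof of Theorem 2.3

*Construction of $\pi^*$.* By Fatou's lemma, $g\mapsto\langle\mu,\phi(g)\rangle$ is upper semi-continuous on the compact set $\mathcal G$, so a maximizer exists. Let $g^*$ be any maximizer. Since $J(\mu)\ge0$, we have $g^*>0$ a.e. $[\mu]$, and $\phi(g^*)$ is $\mu$-integrable.

For $g\in\mathcal G$ and $0<\eta\le\frac12$, put $g_\eta=g^*+\eta(g-g^*)$. Optimality and (9) give

$$0\ge\eta^{-1}\langle\mu,\phi(g_\eta)-\phi(g^*)\rangle\ge\Big\langle\mu,\ \phi'(g^*)g^*\,\frac{g-g^*}{g_\eta}\Big\rangle .$$

The last integrand is at least $-2$, since $0<y\phi'(y)\le1$ and $g_\eta\ge g^*/2$. Letting $\eta\to0$, Fatou's lemma gives $\langle\mu,\phi'(g^*)(g-g^*)\rangle\le0$.

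Define a constant $\kappa$ and a positive measure $\pi_0$ by

$$\frac1\kappa=\Big\langle\mu,\frac1{\gamma+\rho g^*}\Big\rangle,\qquad d\pi_0=\frac\kappa\gamma\,\phi'(g^*)\,d\mu=\frac{\kappa\,d\mu}{g^*(\gamma+\rho g^*)}.$$

We have shown that

$$\langle\pi_0,g\rangle\le\langle\pi_0,g^*\rangle=1,\qquad g\in\mathcal G.\tag{14}$$

In particular $\pi_0$ is finite. If $\lambda^Tf\ge0$, then $\lambda^Tc\ge0$, and $(\lambda^Tf+\eta)/(\lambda^Tc+\eta)\in\mathcal G$ for all $\eta>0$. So (14) implies $\lambda^T(c-\langle\pi_0,f\rangle)\ge0$.

The vectors $\langle\sigma,f\rangle$, with $\sigma$ a finite positive measure, form a convex cone. It is closed, because the first coordinate is the mass of $\sigma$ and $\mathcal M_1$ is compact. Its dual cone is $\{\lambda:\lambda^Tf\ge0\}$. By the bipolar theorem, $c-\langle\pi_0,f\rangle=\langle\sigma,f\rangle$ for some such $\sigma$.

Set $\pi^*:=\pi_0+\sigma\in\mathcal P$. By (14), $\langle\sigma,g^*\rangle=0$, so $\sigma$ is carried by $\{g^*=0\}$. Hence $g^*(\gamma+\rho g^*)\,d\pi^*=\kappa\,d\mu$. Integration gives the value of $\kappa$ in (3), and Jensen's inequality gives $\kappa\ge1$.

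*Proof of (i).* The upper bound in (9) remains true at $z=0$. It gives

$$\langle\mu,\phi(u)\rangle-J(\mu)\le\frac\gamma\kappa\big(\langle\pi_0,u\rangle-1\big)\le0 .$$

*Proof of (ii).* We have $\langle\mu,1/g^*\rangle=\kappa^{-1}\langle\pi_0,\gamma+\rho g^*\rangle\le1$, and hence $\langle\mu,1/\sqrt{g^*}\rangle\le1$. Let $m=\langle\pi^*,\sqrt{g^*}\rangle>0$. Applying (i) and (10) to $u=\sqrt{g^*}/m$ gives

$$J(\mu)\ge\gamma(1-m)=\tfrac12\gamma H_{\pi^*}(g^*,1)^2 .$$

*Proof of (iii).* Let $z=\frac12(g^*+g)$. The lower bound in (9) gives

$$J(\mu)-\langle\mu,\phi(z)\rangle\le\frac\gamma\kappa\Big\langle\pi^*,\frac{g^*(g^*-z)}z\Big\rangle=\frac\gamma\kappa\Big\langle\pi^*,\frac{(g^*-z)^2}z\Big\rangle .$$

We could replace $\pi_0$ by $\pi^*$ because $g^*=0$ a.e. $[\sigma]$, and the equality uses $\langle\pi^*,g^*-z\rangle=0$. To finish, note that $\kappa\ge1$ and

$$\frac{(g^*-z)^2}z=\frac{(g^*-g)^2}{2(g^*+g)}\le\big(\sqrt{g^*}-\sqrt g\big)^2.\qquad\square$$

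#### Proof of Theorem 1.3

*Proof of (i) and (ii).* In view of Theorem 2.3 and Proposition 2.4, it suffices to show that $I_{\pi,P}(\mu)\ge J(\mu)$ for each chain admitted in (1).

Let $\mu\ll\pi$ and $\mu Q=\mu$. Let $g\in\mathcal G$ be strictly positive, so that $\phi(g)$ is bounded. Put

$$m_N(x):=\mathsf E_x\exp\big(N\langle\widehat\mu_N,\phi(g)\rangle\big),$$

where the chain has kernel $P$ and starts at $x$. Lemma 2.6 gives $\langle\pi,m_N\rangle\le1$. Hence $\sum_NN^{-2}m_N<\infty$ a.e. $[\pi]$, and so $\limsup N^{-1}\log m_N\le0$ a.e. $[\mu]$.

Apply the variational inequality for relative entropy to the path laws of $Q$ and $P$ started at $x$, and integrate against $\mu$. By the chain rule,

$$N\langle\mu,\phi(g)\rangle\le(N-1)D(\mu\odot Q\,\|\,\mu\odot P)+\langle\mu,\log m_N\rangle .$$

The functions $N^{-1}\log m_N$ are uniformly bounded. Dividing by $N$ and using Fatou's lemma, we obtain $\langle\mu,\phi(g)\rangle\le D(\mu\odot Q\|\mu\odot P)$. By Lemma 2.5, optimizing over $g$ and $Q$ gives $J(\mu)\le I_{\pi,P}(\mu)$.

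*Proof of (iii).* Convexity, continuity and boundedness follow from Lemma 2.5, as does $L_\rho=0$ on $\mathcal P$. If $L_\rho(\mu)=0$, then $g^*=1$ is a maximizer, and (3) gives $\mu=\pi^*\in\mathcal P$.

It remains to identify the closure of $\mathcal Q_\beta$. If $L_\rho(\mu)\le\beta$ and $\pi\in\mathcal P$, convexity gives $(1-\eta)\mu+\eta\pi\in\mathcal Q_\beta$ for $0<\eta<1$. These points converge to $\mu$ as $\eta\to0$.

*Proof of (iv).* The first inequality is Proposition 2.4, and the second is immediate. For the third, fix a real number $\beta<\inf_{\overline A}L_\rho$. By Lemma 2.5, the open sets $\{\mu:\langle\mu,\phi(g)\rangle>\beta\}$, with $g\in\mathcal G$ strictly positive, cover the compact set $\overline A$. Choose a subcover with $k$ members. Lemma 2.6 and Markov's inequality give $\mathsf P\{\widehat\mu_N\in A\}\le ke^{-N\beta}$ for every process in $\mathcal C_\rho$. □

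#### Proof of Proposition 2.2

*Balls.* The function $d_K(g,\cdot)^2$ is a supremum of continuous convex functions. It vanishes at $g$ and is at most $1$. So for $0<r\le1$ the ball $B(g,r)$ is compact and convex and contains $g+r^2(K-g)$. It is therefore a convex body. Convexity also gives $B(g,2r)\subset g+4(B(g,r)-g)$, whence

$$|B(g,2r)|\le4^n|B(g,r)|.\tag{15}$$

*Ellipses.* Let $g\in\operatorname{int}K$ and $v\in E(g)$. Let $g_\theta=m+a\cos\theta+v\sin\theta$ be a corresponding ellipse in $K$, where $m=g-a$. We claim that

$$d_K(g,g_\theta)\le|\theta|.\tag{16}$$

Here $m,a,v$ are functions on $\mathsf X$. Evaluate them at a fixed point, and put $q=\sqrt{a^2+v^2}$. Then $g_\theta=m+q\cos\alpha$, where $\alpha$ is a shift of $\theta$. Non-negativity forces $q\le m$, so

$$g_\theta\ge m(1-|\cos\alpha|)\ge\tfrac12m\sin^2\alpha .$$

Wherever $g_\theta>0$, it follows that $(\partial_\theta\sqrt{g_\theta})^2=q^2\sin^2\alpha/(4g_\theta)\le q^2/(2m)$. The zeros of $g_\theta$ are isolated unless $m=0$, in which case $g_\theta\equiv0$. Thus

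$$(\sqrt{g_\theta}-\sqrt g)^2\le\theta^2\,\frac{a^2+v^2}{2m}.$$

On the other hand, $(\sqrt{m+a}-\sqrt{m-a})^2\ge a^2/m$. The functions $m\pm a$ lie on the ellipse, so $\langle\nu,a^2/m\rangle\le D_\nu^2$ for every $\nu$. The same holds with $v$ in place of $a$. Therefore $H_\nu(g,g_\theta)\le|\theta|D_\nu$, which is (16).

For $0<r\le1$, (16) shows that $2v\sin r=g_r-g_{-r}\in B(g,r)-B(g,r)$. Since $2\sin r\ge r$, Theorem 2.7 (iii) gives

$$|E(g)|\le(4/r)^n|B(g,r)|.\tag{17}$$

*Counting.* Let $g_1,\dots,g_M\in K$ have pairwise distances greater than $\delta$, and put $r=\delta/2$. The balls $B(g_j,r)$ are disjoint. If $g\in B(g_j,r)\cap\operatorname{int}K$, then $B(g,r)\subset B(g_j,2r)$. So (15) and (17) give $|E(g)|\le(16/r)^n|B(g_j,r)|$.

Each ball therefore contributes at least $(r/16)^n$ to the integral (12). It follows that $M\le(32/r)^n=(64/\delta)^n$. A maximal such family supplies the centers of a cover. □

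#### Proof of Theorem 2.1

*Construction of $U$.* Put $b=\beta/\gamma$ and $\delta=\sqrt\epsilon/300$, and let

$$K:=\{g\in\mathcal G:H_\pi(g,1)\le20\sqrt b\}.$$

This set is compact and convex and contains a neighborhood of $1$. By Proposition 2.2 it is covered by balls $B_j=B(g_j,\delta)$, $j=1,\dots,M$, with $M\le(64/\delta)^n$. Let $Z_j\subset B_j$ be given by Lemma 2.8, and set

$$U:=\bigcup_{j=1}^M\big(Z_j\cup\{u_+^{g_j},u_-^{g_j}\}\big).$$

Its elements are non-negative and continuous, with $\pi$-mean one. Their number is at most $(6^n+2)M\le(512/\delta)^n=(C_0/\epsilon)^{n/2}$.

*Case I: $J(\mu)\le\beta$.* If $\langle\mu,\phi(u_\pm^{g_j})\rangle>\beta$ for some $j$ and some sign, then (11) holds. We may therefore assume that Lemma 2.9 applies to every $g_j$. Let $g^*,\pi^*$ be given by Theorem 2.3.

For $\nu\in\{\pi,\pi^*\}$ put $r_\nu:=\max_{g\in K}H_\nu(g,1)$. Since $D_\nu\le2r_\nu$,

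$$H_\nu(g,g_j)\le2\delta r_\nu\le r_\nu/150,\qquad g\in B_j.\tag{18}$$

By definition $r_\pi\le20\sqrt b$, so Lemma 2.9 gives $H_{\pi^*}(g_j,1)\le72\sqrt b$ for all $j$. Then (18) gives $r_{\pi^*}\le72\sqrt b+r_{\pi^*}/150$, and hence

$$r_{\pi^*}\le75\sqrt b.\tag{19}$$

We claim that $g^*\in K$. Otherwise the segment from $1$ to $g^*$ contains a point $g$ with $H_\pi(g,1)=20\sqrt b$, and this point lies in some $B_j$. Convexity and Theorem 2.3 (ii) give $H_{\pi^*}(g,1)\le H_{\pi^*}(g^*,1)\le\sqrt{2b}$. By (18) and (19),

$$H_{\pi^*}(g_j,1)\le(\sqrt2+\tfrac12)\sqrt b<2\sqrt b .$$

Lemma 2.9 now gives $H_\pi(g_j,1)\le18\sqrt b$, and (18) gives $H_\pi(g,1)<19\sqrt b$. This contradiction proves the claim.

Thus $g^*\in B_j$ for some $j$. By Lemma 2.8 there is $g\in B_j$ with $u:=\frac12(g^*+g)\in Z_j$. From (18) and (19),

$$H_{\pi^*}(g^*,g)\le4\delta r_{\pi^*}\le300\,\delta\sqrt b=\sqrt{\epsilon b}.$$

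Theorem 2.3 (iii) yields $\langle\mu,\phi(u)\rangle\ge J(\mu)-\epsilon\beta$.

*Case II: $J(\mu)>\beta$.* Since $J$ is continuous and $J(\pi)=0$, there is $\eta\in(0,1)$ such that $\mu'=\eta\mu+(1-\eta)\pi$ has $J(\mu')=\beta$. Case I provides $u\in U$ with $\langle\mu',\phi(u)\rangle\ge(1-\epsilon)\beta\ge0$. By Jensen's inequality, $\langle\pi,\phi(u)\rangle\le0$. Hence $\langle\mu,\phi(u)\rangle\ge(1-\epsilon)\beta/\eta\ge(1-\epsilon)\beta$. □

#### Proof of Theorem 1.4

*Proof of (i).* Apply Theorem 2.1 with $\pi$ the marginal of the process, $\beta=t/N$ and $\epsilon=n/t$. Taking $\mu=\widehat\mu_N$ in (11) gives

$$\exp\big(\min\{S_N,t\}\big)\le e^n\sum_{u\in U}\exp\big(N\langle\widehat\mu_N,\phi(u)\rangle\big).$$

The set $U$ is not random, so each summand has mean at most one by Lemma 2.6. This proves (5) with the constant $C_1=e^2C_0$. Markov's inequality gives (6).

*Proof of (ii).* Put $\alpha=1-h$. For $S\ge0$,

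$$e^{hS}=e^S\int_S^\infty\alpha e^{-\alpha t}\,dt\le\int_0^\infty\alpha e^{-\alpha t}e^{\min\{S,t\}}\,dt .$$

By (i) and monotonicity in $t$, we have $\mathsf Ee^{\min\{S_N,t\}}\le C_1^{n/2}(1+(t/n)^{n/2})$ for all $t\ge0$. Since $\Gamma(1+n/2)\le n^{n/2}$,

$$\mathsf Ee^{hS_N}\le C_1^{n/2}\Big(1+\frac{\Gamma(1+n/2)}{(n\alpha)^{n/2}}\Big)\le(4C_1/\alpha)^{n/2}.$$

Parts (i) and (ii) therefore hold with $C=4C_1<10^{12}$.

*Proof of (iii).* We use the following limit.

**Lemma 2.10.** *There are a chain in $\mathcal C_\rho$ and random variables $W_N\le S_N$ that converge in law to the Gamma distribution with shape $n/2$ and rate $1$.*

*Proof.* Let $\pi$ be the average of the $2n$ distributions in (8). Then $\pi\in\mathcal P$. The matrix $\Sigma:=\langle\pi,\tilde f\tilde f^T\rangle$ is non-singular, since by (8) the identity $\theta^T\tilde f=0$ a.e. $[\pi]$ forces $\theta=0$.

Take the stationary chain with kernel $\rho\delta_x+\gamma\pi$. It is uniformly ergodic, and the lag-$k$ covariance of $\tilde f$ is $\rho^k\Sigma$. By the central limit theorem for such chains [23, Ch. 17], $\zeta_N:=\sqrt N\langle\widehat\mu_N,\tilde f\rangle$ converges in law to a centered Gaussian with covariance $\gamma^{-1}(1+\rho)\Sigma$. Define

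$$g_N:=1+\frac{\zeta_N^T\Sigma^{-1}\tilde f}{(1+\rho)\sqrt N}.$$

Let $W_N=N\langle\widehat\mu_N,\phi(g_N)\rangle$ if $g_N\in\mathcal G$, and $W_N=0$ otherwise. Then $W_N\le S_N$. Moreover $\|g_N-1\|_\infty=O_{\mathsf P}(N^{-1/2})$, so $g_N\in\mathcal G$ with probability tending to one.

Now $\phi(1+y)=\gamma y-\frac12\gamma(1+\rho)y^2+O(|y|^3)$, and $\langle\widehat\mu_N,\tilde f\tilde f^T\rangle\to\Sigma$ a.s. Hence

$$W_N=\frac{\gamma}{2(1+\rho)}\,\zeta_N^T\Sigma^{-1}\zeta_N+o_{\mathsf P}(1),$$

which converges in law to $\frac12\chi_n^2$. □

The limit $W$ satisfies $\mathsf Ee^{hW}=(1-h)^{-n/2}$ and

$$\mathsf Ee^{\min\{W,t\}}\ge\mathsf E[e^W;W\le t]=\frac{t^{n/2}}{\Gamma(1+n/2)}\ge(t/n)^{n/2}.$$

Part (iii) follows from Fatou's lemma for convergence in law. □

Because $C$ is absolute, compactness, continuity and (A1) can be removed from the upper bounds in their dual form. This covers the dual statistics used for inequality constraints and heavy-tailed moment classes.

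**Corollary 2.11.** *Let $\{Y_j\}$ be a stationary chain on any measurable space that satisfies (A2). Let $F$ be a measurable map into $\mathbb R^n$ with $\mathsf E\|F(Y_0)\|<\infty$. Let $\mathcal A$ be the set of affine functions $\ell$ on $\mathbb R^n$ with $\ell\circ F\ge0$ and $\mathsf E\,\ell(F(Y_0))\le1$. Then (5)–(7) hold with $S_N$ replaced by*

$$S:=\sup_{\ell\in\mathcal A}\sum_{j=0}^{N-1}\phi\big(\ell(F(Y_j))\big).$$

*Proof.* Since $\phi$ is increasing, adding a constant to $\ell$ lets us restrict the supremum to those $\ell$ with $\mathsf E\,\ell(F(Y_0))=1$.

Obtain $F_k$ from $F$ by replacing its values on $\{\|F\|>k\}$ by its conditional mean on that set, with no change if the set is null. Then $\ell(F_k(Y_0))$ is a.s. non-negative and has mean one.

The law of $F_k(Y_0)$ has compact support $\mathsf X_k$, and its mean lies in the relative interior of the convex hull of $\mathsf X_k$. Take affine coordinates on the affine hull of $\mathsf X_k$ as constraint functions, and their means as constants. This gives a moment class satisfying (A1), with $n_k\le n$ constraints, whose dual set $\mathcal G$ contains the restriction of each such $\ell$.

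Let $S^{(k)}$ be the statistic of Theorem 1.4 for the process $F_k(Y_j)$, with $S^{(k)}=0$ if $n_k=0$. Almost surely, $S\le S^{(k)}$ once $k\ge\max_{j<N}\|F(Y_j)\|$. The right sides of (5) and (7) only increase when $n_k$ is replaced by $n$, because $C\ge e$ and $t\ge n$. Fatou's lemma gives (5) and (7) for $S$, and (6) follows from (5). □

## 3 Conclusions & Future Directions

Under a spectral gap, the worst-case rate-function of a moment class is still the value of an $n$-dimensional concave program over $R(f,c)$. Dependence only replaces the logarithm by $\phi$. The same functional controls the empirical distribution at every sample size, with worst-case exponential moments within a factor $C^{n/2}$ of those of $\frac12\chi^2_n$.

Several questions remain open.

(a) The best constant in (7) lies between $1$ and $10^{12}$. A moderate value would make the bound usable for calibrating tests.

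(b) For fixed $n$, the tail bound (6) exceeds the chi-square tail by a factor of order $t$. There is no such loss on average, since (5) bounds $\int_0^te^s\,\mathsf P\{S_N\ge s\}\,ds$ by $(Ct/n)^{n/2}$. The best pointwise power of $t$ is not determined here.

(c) Constraints on the law of the pair $(X_0,X_1)$ are not covered, because the extremal kernel (4) need not satisfy them.
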